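# A Sharp Mixing Threshold for Partial Linear Estimation with Spatial Functional Data and Responses Missing at Random

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the slope of a semi-functional partial linear model observed at $n$ sites of $\mathbb Z^N$, with responses missing at random. The scalar variables are bounded, the Hilbert-valued curves have small-ball and pairwise collision probabilities of order at most $h^d$ (with a matching small-ball lower bound), and the nuisance functions are $\kappa$-Hölder with $\kappa\le1$. The field satisfies the usual spatial mixing condition $\alpha(E,E')\le M\min(|E|,|E'|)\operatorname{dist}(E,E')^{-Nt}$ with $t>1$. We prove that the minimax exponent equals its value for independent data, for all $\kappa$ and $d$, if and only if $t\ge1+\sqrt{3/2}$. Below this threshold every estimator loses a power of $n$ when $d/\kappa$ is large enough. For $t\le1.34$, root-$n$ estimation is impossible for some smoothness classes in which independent data allow it. The exact exponent below the threshold is left open.

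**Keywords:** missing at random data; functional data analysis; spatial data; strong mixing; minimax lower bound

**MSC:** 62G20; 62M40; 62R10; 60G60

## 1. Introduction

Curves recorded over a geographical region are usually dependent, and the responses attached to them are often incomplete. The semi-functional partial linear model of [2] was extended to missing responses in [3] and to spatial data in [4]. Benchikh, Almanjahie, Fetitah and Attouch [1] treat both features together, under the mixing condition of [5,6]:
$$\alpha(E,E')\le M\min(|E|,|E'|)\,\varphi(\operatorname{dist}(E,E')).$$
For $\varphi(r)=r^{-Nt}$, their stated summability requirement holds as soon as $t>1+1/N$. They state a root-$n$ limit theorem for the slope. With small-ball probabilities of order $h^d$ and $\kappa$-Hölder nuisance functions, their bandwidth conditions force $d<\kappa/(2N)$. We ask how much more any estimator can achieve.

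For independent data the benchmark is
$$\varrho_n=n^{-1/2}+n^{-4\kappa/(4\kappa+d)},$$
which is parametric up to $d=4\kappa$. This rate goes back to Robins and coauthors [7,8]; see [9] for a recent exact result on the related problem of variance estimation. It is attained by comparing pairs of observations with very close covariates, so it rests on a degenerate $U$-statistic. Limit theorems for dependent $U$-statistics with a fixed kernel are given in [10,11], and recent rates for spatial functional regression in [12]. To our knowledge, the literature does not determine when the mixing condition above preserves $\varrho_n$.

We show that the critical exponent is
$$t_*=1+\sqrt{3/2}=2.2247\ldots$$
It exceeds $1+1/N$ in every lattice dimension, so the decay assumed in [1] is never sufficient in general. For $N\ge3$, that decay does not even preserve the range of root-$n$ estimability.

Our least favourable fields typically contain too few pairs of close curves. The missing pairs are restored, on average, by rare bursts that join a small cube of sites to a larger one. Balancing typical behaviour by rare events is familiar from pairwise independent counterexamples [13]. We also use the monomer–dimer recursion of [14], the neighbourhood-deletion argument of [15], and random splitting as in [16].

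Section 2 describes the model and the estimator, and Section 3 the hypotheses. The results are stated in Section 4 and proved in Section 5.

## 2. The model and its estimator

Let $\mathcal F$ be an infinite-dimensional separable Hilbert space, such as $L^2[0,1]$. Let $O_i=(X_i,Z_i,Y_i,\delta_i)$, $i\in\mathbb Z^N$, be a strictly stationary field in $\mathbb R^p\times\mathcal F\times\mathbb R\times\{0,1\}$ such that
$$\mathbb E(Y_i\mid X_i,Z_i)=X_i^T\beta+m(Z_i),\qquad \mathbb P(\delta_i=1\mid X_i,Z_i,Y_i)=\mathbb P(\delta_i=1\mid X_i,Z_i).\tag{1}$$
We observe $(X_i,Z_i,\delta_i,\delta_iY_i)$ on $\mathcal I_n=\{1,\dots,L\}^N$, where $n=L^N$.

Let $A$ and $B$ be the parts of $\mathcal I_n$ on which $i_1\le L/3$ and $i_1>2L/3$, respectively. Put $\mathcal K(z,z')=\exp(-\|z-z'\|^2/h^2)$ with $h=n^{-2/(4\kappa+d)}$, and define
$$\hat\Sigma=\sum_{i\in A,\,j\in B}\delta_i\delta_j\mathcal K(Z_i,Z_j)(X_i-X_j)(X_i-X_j)^T,$$
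$$\hat c=\sum_{i\in A,\,j\in B}\delta_i\delta_j\mathcal K(Z_i,Z_j)(X_i-X_j)(Y_i-Y_j).$$
The estimator $\hat\beta_n$ is the projection of $\hat\Sigma^{-1}\hat c$ onto the ball of radius $M$, and is $0$ if $\hat\Sigma$ is singular. It is a pairwise difference estimator [7,17] restricted to distant sites.

## 3. Notations and Hypotheses

Lattice distances are taken in the maximum norm. We write $\alpha(E,E')$ for the supremum of $|\mathbb P(D\cap D')-\mathbb P(D)\mathbb P(D')|$ over events $D$ and $D'$ determined by the field on $E$ and on $E'$. We also write $\phi_z(u)=\mathbb P(\|Z-z\|\le u)$ and $m_X(z)=\mathbb E(X\mid Z=z,\delta=1)$.

Fix $t>1$, $d>0$, $0<\kappa\le1$, and a constant $M$ that is large enough in terms of $d$ and $p$.

**(H1)** For all disjoint finite $E,E'\subset\mathbb Z^N$,
$$\alpha(E,E')\le M\min(|E|,|E'|)\operatorname{dist}(E,E')^{-Nt}.$$

**(H2)** For all $u>0$, $z\in\mathcal F$ and $i\ne j$, we have $\phi_z(u)\le Mu^d$ and $\mathbb P(\|Z_i-Z_j\|\le u)\le Mu^d$. For $u\le1$ and $z$ in the support of $Z$, we have $\phi_z(u)\ge u^d/M$.

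**(H3)** On the support of $Z$, the functions $m$ and $m_X$ are $\kappa$-Hölder with constant $M$.

**(H4)** Almost surely, $|X|,|Y|,|\beta|\le M$, $\ \mathbb P(\delta=1\mid X,Z)\ge1/M$, and $\operatorname{Cov}(X\mid Z,\delta=1)\succeq I/M$.

The minimax risk is
$$\mathcal R_n=\inf_{\tilde\beta}\ \sup\ \mathbb E|\tilde\beta-\beta|,$$
where the supremum runs over the stationary fields satisfying (1) and (H1)–(H4). Constants $c$ and $C$ depend only on the fixed parameters, and $n$ is always large. A quantity is *negligible* if it is $O(n^{-s})$ for every $s$.

**Comments on the assumptions**

Hypothesis (H1) is condition (11)–(12) of [1] with polynomial decay, with $\delta_i$ included in the field. The pair condition in (H2) says that two sites are not much more likely to carry close curves than under independence. The proofs of [1] use a weaker condition, with joint small-ball probabilities of order $\phi_z^{1+1/a}$ for some $a>1$. Our lower bounds hold a fortiori under that weaker condition. They are minimax bounds, so the least favourable field depends on $n$.

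## 4. Theoretical results

For $1<t<t_*$, define
$$\nu(t)=\min\left\{\frac{2}{2t+1},\ \frac{2(2t+1)(1+4t-2t^2)}{(4t+1)^2}\right\}.$$
Since $t_*$ is the positive root of $1+4t-2t^2$, we have $0<\nu(t)<2/3$.

**Theorem 1.** *Let $1<t<t_*$ and $0<\nu<\nu(t)$. Under (H1)–(H4),*
$$\mathcal R_n\ge c\,n^{-2\kappa(2-\nu)/(2\kappa+d)}.$$
*This remains true if the law of $(X_i,Z_i)$ is known, $X_i$ is independent of $Z_i$, and for $i\ne j$ the law of $(Z_i,Z_j)$ is at most twice the product of its marginals.*

**Theorem 2.** *Under (H1)–(H4), we have $\mathcal R_n\ge c\varrho_n$, even over independent fields. Uniformly over the class,*
$$\mathbb E|\hat\beta_n-\beta|\le\begin{cases}C\varrho_n,&t>t_*,\\ C\varrho_n\log n,&t=t_*.\end{cases}$$

**Corollary 1.** *Under (H1)–(H4), $\log\mathcal R_n/\log\varrho_n\to1$ for all $(\kappa,d)$ if and only if $t\ge t_*$. If $1<t<t_*$, then $\mathcal R_n/\varrho_n$ grows at least like a positive power of $n$ whenever*
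$$d/\kappa>\max\{6-4\nu(t),\ 4/\nu(t)-4\}.\tag{2}$$
*For $1<t\le1.34$ the right side of (2) is less than $4$. Root-$n$ estimation then fails in part of the range $d\le4\kappa$, in which it is possible for independent data.*

Some values are as follows.

| $t$ | $\downarrow1$ | $4/3$ | $3/2$ | $2$ | $\uparrow t_*$ |
|---|---|---|---|---|---|
| $\nu(t)$ | $2/3$ | $550/1083$ | $20/49$ | $10/81$ | $0$ |
| right side of (2) | $10/3$ | $\approx3.97$ | $5.8$ | $28.4$ | $\infty$ |

For example, take a planar field with $\varphi(r)=r^{-3.02}$, a decay allowed in [1]. For Lipschitz nuisance functions and $d=6$, no estimator attains the independent-data exponent.

## 5. Proof

We first recall a covariance inequality.

**Lemma 1** (Dehling and Philipp [18]). *Let $\xi$ and $\xi'$ be bounded random elements of a separable Hilbert space, and let $\alpha$ be the strong mixing coefficient between them. Then, with an absolute constant $C$,*
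$$|\mathbb E\langle\xi,\xi'\rangle-\langle\mathbb E\xi,\mathbb E\xi'\rangle|\le C\alpha\|\xi\|_\infty\|\xi'\|_\infty.$$

The next lemma is the main step of the upper bound.

**Lemma 2.** *Assume (H1) with $t\ge t_*$. For $i\in A\cup B$, let $s_i$ be a centred function of $O_i$ with values in the unit ball of a separable Hilbert space. Suppose that*
$$\mathbb E\langle s_i,e\rangle^2\le\phi\|e\|^2\ \text{ for all }e,\qquad \mathbb E|\langle s_i,s_j\rangle|\le\phi\ \text{ for }i\ne j,\qquad \mu:=n^2\phi\ge1.$$
*Then $U=\sum_{i\in A,j\in B}\langle s_i,s_j\rangle$ satisfies $\mathbb E|U|\le C\sqrt\mu$ if $t>t_*$, and $\mathbb E|U|\le C\sqrt\mu\log n$ if $t=t_*$.*

**Proof:** Put $\varepsilon=\min\{1/50,(t-t_*)/3\}$. For $z\ge1$, put $x=z\sqrt\mu$ and $\tau(z)=z^{-2}+n^{-\varepsilon}z^{-1}$. Let $U^*$ be an independent copy of $U$. It suffices to prove
$$\mathbb P(|U-U^*|>Cx)\le C\tau(z).\tag{3}$$
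Indeed, $|U|\le n^2$, so integrating (3) gives $\mathbb E|U-\mathbb EU|\le C\sqrt\mu\,(1+n^{-\varepsilon}\log n)$. Lemma 1 gives $|\mathbb EU|\le Cn^{2-t}$.

Write $S_a=\sum_{i\in a}s_i$ and $U_{ab}=\langle S_a,S_b\rangle$ for sets of sites $a$ and $b$. Let $D_A=\sum_{i\ne i'\in A}|\langle s_i,s_{i'}\rangle|$, and define $D_B$ likewise. Both have mean at most $\mu$. Below, $A'\subset A$ and $B'\subset B$ are arbitrary.

*Step 1: sums of squares.* Partition $A'$ into pieces $a$ of size at most $R\le n$, and $B'$ into pieces $b$ of size at most $R'$. Let $\mathcal V=\sum_{a,b}U_{ab}^2$. We claim that, for $y\ge1$,
$$\mathbb E[\mathcal V;\,D_B\le\mu y]\le C\mu\{1+n^{1-t}R(\sqrt{nR'}+y)\}.\tag{4}$$

We have $\mathcal V=\langle H_A,H_B\rangle_{HS}$, where $H_A=\sum_aS_a\otimes S_a$ and $H_B=\sum_bS_b\otimes S_b$. These operators have the same nonzero eigenvalues as the corresponding Gram matrices. Separating the terms $\|s_i\|^2$ in those matrices gives
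$$\|H_A\|_{op}\le R+D_A,\qquad \|H_B\|_{HS}\le\sqrt{nR'}+D_B.\tag{5}$$
Apply Lemma 1 to $s_i\otimes s_{i'}$ and $H_B\mathbf 1\{D_B\le\mu y\}$, for each of the at most $nR$ pairs $(i,i')$ in a common piece. The mixing coefficient is at most $Cn^{-t}$. Since $H_A$ and $H_B$ are positive operators, the left side of (4) is at most
$$\langle\mathbb EH_A,\mathbb EH_B\rangle_{HS}+Cn^{1-t}R(\sqrt{nR'}+\mu y).$$

The operator $H=\mathbb E\,s_i\otimes s_{i'}$ has operator norm at most $\phi$, by Cauchy–Schwarz. Lemma 1 then gives
$$\|H\|_{HS}^2=\mathbb E\langle s_i,Hs_{i'}\rangle\le C\phi\,(1+|i-i'|)^{-Nt}.$$
Since $t>2$, both $\mathbb EH_A$ and $\mathbb EH_B$ have Hilbert–Schmidt norm at most $Cn\sqrt\phi$. This proves (4).

Taking $y=n^\varepsilon z$ and applying Markov's inequality to $D_B$, we obtain
$$\mathbb E\min(1,\mathcal V/x^2)\le C\tau(z)\quad\text{whenever}\quad n^{3/2-t}R\sqrt{R'}\le Cn^{-\varepsilon}z.\tag{6}$$
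With a single piece on each side, this proves (3) for $z\ge n^{4/5}$, because $3-t<0.78$.

From now on let $z<n^{4/5}$. Choose integers $L_1\le L_2$ with
$$R_1:=L_1^N\asymp(nz)^{\sqrt6-2},\qquad R_2:=L_2^N\asymp(nz)^{3-\sqrt6}.$$
Then $n^{0.55}\le R_2\le n$. The value of $t_*$ gives
$$nR_1^{-t}\le Cn^{-\varepsilon}/z,\qquad nR_2^{-t}\sqrt{R_1}\le Cn^{-\varepsilon}/z,\qquad n^{3/2-t}R_1\sqrt{R_2}\le Cn^{-\varepsilon}z.\tag{7}$$

*Step 2: row sums.* Cut $A'$ by the grid of side $L_1$, and $B'$ by the grid of side $L_2$. We claim that
$$\mathbb E\min\Big(1,\ x^{-2}\sum_aU_{aB'}^2\Big)\le C\tau(z).\tag{8}$$
Define the random linear map $\Psi e=\mathbf 1\{D_A\le x^2\}(\langle S_a,e\rangle)_a$. The indicator vanishes with probability at most $z^{-2}$, and $\|\Psi\|\le Cx\sqrt{R_1}$ by (5).

Let $\Xi_b=\Psi S_b$ and $\Xi=\sum_b\Xi_b$. Let $\Xi^{(b)}$ be this sum with $b$ and its adjacent pieces removed. The map $\psi(v)=v/\max(x,|v|)$ is bounded by $1$ and is $x^{-1}$-Lipschitz. We have
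$$x\min(1,|\Xi|^2/x^2)\le\langle\Xi,\psi(\Xi)\rangle=\sum_b\sum_{j\in b}\langle s_j,\Psi^*\psi(\Xi^{(b)})\rangle+\sum_b\langle\Xi_b,\psi(\Xi)-\psi(\Xi^{(b)})\rangle.$$
By Lemma 1 and (7), the first sum has mean at most $CnR_2^{-t}x\sqrt{R_1}\le Cn^{-\varepsilon}\sqrt\mu$.

There are at most $Cn/R_2$ pieces $b$, each with boundedly many neighbours. Hence the second sum is at most
$$C\min\{\mathcal V/x,\ \sqrt{n\mathcal V/R_2}\}.$$
Put $y_0=\sqrt{nR_2}$. By (4) and (7), the event $\{D_B\le\mu y_0\}$ contributes at most $C\mu(1+n^{-\varepsilon}z)/x$ to its mean.

The complement is covered by $O(\log n)$ events $\{\mu y<D_B\le2\mu y\}$ with $y\ge y_0$, each of probability at most $1/y$. By Cauchy–Schwarz and (4), each contributes at most
$$C\Big\{\frac{n\mu}{R_2}\big(y_0^{-1}+n^{1-t}R_1\big)\Big\}^{1/2}\le C\sqrt\mu\,\big(n^{1/2}R_2^{-3/2}+n^{2-t}\big)^{1/2}\le C\sqrt\mu\,n^{-0.11}.$$
Adding these bounds and dividing by $x$ proves (8). The same bound holds with the roles of $A$ and $B$ exchanged.

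*Step 3: random splitting.* Now cut both $A$ and $B$ by the grid of side $L_1$, and colour its cubes by the parities of their coordinates. Then $U$ is a sum of $4^N$ terms $U'=U_{A'B'}$, where $A'$ and $B'$ each have a single colour. For one such term, give the pieces independent random signs $\sigma_a,\sigma_b$ and set
$$U_\pm=\sum_{a,b}(1\pm\sigma_a)(1\pm\sigma_b)U_{ab}.$$
Given the data, $U_\pm-U'$ has second moment
$$\sum_aU_{aB'}^2+\sum_bU_{A'b}^2+\sum_{a,b}U_{ab}^2.$$
By (6)–(8), we can therefore fix the signs so that
$$\Delta:=\mathbb P(|U_+-U'|>x)+\mathbb P(|U_--U'|>x)\le C\tau(z).$$
The variables $U_+$ and $U_-$ depend on sets of sites at distance at least $cL_1$. Their mixing coefficient is at most $CnR_1^{-t}\le C\tau(z)$. If $u$ is a median of $U'$, then
$$\tfrac12\mathbb P(U'>u+4x)\le\mathbb P(U_+>u+3x)\,\mathbb P(U_-\le u+x)+\Delta\le2\Delta+C\tau(z).$$
The lower tail is treated in the same way. Summing over the colours proves (3). ■

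We now prepare the lower bound. A *label* is a point $w=(c,v)$ of $\mathcal A=\{1,\dots,K\}\times\{-1,1\}$, where $K\le n^2$. We call $c$ its cell and $v$ its sign. For a finite set $V$ of sites, integrals, norms and densities on $\mathcal A^V$ refer to the uniform probability.

Every function on $\mathcal A^V$ has a Hoeffding decomposition $F=\sum_{S\subset V}F_S$. Here $F_S$ depends only on $(w_i)_{i\in S}$ and integrates to zero in each of these variables. The marginal of $F$ on $D\subset V$ is $F|_D=\sum_{S\subset D}F_S$. Define
$$F\star G=\sum_{S\cap S'=\emptyset}F_SG_{S'},\qquad T_\rho F=\sum_S\rho^{|S|}F_S.$$
The product $\star$ is commutative and associative. It is preserved by $T_\rho$ and by taking marginals.

For $\theta\in\{0,1\}$, let
$$k(w,w')=K\mathbf 1\{c=c'\}(1+\theta vv')-1.$$
This is the kernel of an orthogonal projection of $L^2(\mathcal A)$ that annihilates constants, and $\|k\|_1\le2$. For symmetric real weights $\gamma=(\gamma_{ij})_{i\ne j}$, define
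$$\Lambda^\gamma=\sum_{\mathcal M}\ \prod_{\{i,j\}\in\mathcal M}\gamma_{ij}k(w_i,w_j),$$
where $\mathcal M$ runs over all matchings of $V$, including the empty one. A scalar superscript means that all weights are equal. We have
$$\int\Lambda^\gamma=1,\qquad\Lambda^\gamma\star\Lambda^{\gamma'}=\Lambda^{\gamma+\gamma'},\qquad T_\rho\Lambda^\gamma=\Lambda^{\rho^2\gamma}.$$
The marginal $\Lambda^\gamma|_D$ is obtained by keeping only the weights inside $D$.

**Lemma 3.** *(a) Let $F^l$ be functions on $\mathcal A^{V_l}$, and let $\rho_l\ge0$ satisfy $\sum_{l:\,i\in V_l}\rho_l\le1$ at every site $i$. Then*
$$\|\mathop{\star}_lT_{\rho_l}F^l\|_1\le\prod_l\|F^l\|_1.$$
*If the $F^l$ are densities, this $\star$-product is the density obtained as follows. Draw independent samples from the $F^l$. Independently, let each site $i$ take its label from sample $l$ with probability $\rho_l\mathbf 1\{i\in V_l\}$, and a fresh uniform label otherwise.*

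*(b) Let $E$ and $E'$ be disjoint. Let $f,F$ be functions on $\mathcal A^E$ and $g,G$ functions on $\mathcal A^{E'}$, with $|f|,|g|\le1$. There are vectors $f_l\in\ell^2(E^l)\otimes L^2(\mathcal A^l)$, depending only on $(f,F)$ and of norm at most $\|F\|_1$, and analogous vectors $g_l$, such that for every $E\times E'$ matrix of weights $\Gamma$,*
$$\int fg\;T_{1/2}(F\star G\star\Lambda^\Gamma)=\sum_{l\ge0}\langle f_l,(\Gamma^{\otimes l}\otimes k^{\otimes l})g_l\rangle.$$
*Here $f_0=\int f\,T_{1/2}F$, and $f_l=0$ for $l\ge1$ if $f$ is constant.*

**Proof:** Let $D_l$ be the random set of sites that choose sample $l$. Expanding the marginals gives
$$\mathop{\star}_lT_{\rho_l}F^l=\mathbb E\prod_lF^l|_{D_l}.$$
The factors on the right involve disjoint variables, and taking marginals contracts the $L^1$ norm. This proves (a).

For (b), apply the same identity to $F\star G=FG$ and $\Lambda^\Gamma$. The integral becomes $\int\tilde f\tilde g\,\Lambda^\Gamma$, where
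$$\tilde f(w')=\mathbb E_D\int f(w_D,w'_{E\setminus D})F(w)\,dw,$$
$D$ is a uniform random subset of $E$, and $\tilde g$ is defined likewise. In particular $|\tilde f|\le\|F\|_1$.

For distinct $i_1,\dots,i_l$, let $f_l(i_1,\dots,i_l)=\tilde f_{\{i_1,\dots,i_l\}}/\sqrt{l!}$, with the variables in that order. Set it to zero otherwise. Then $\|f_l\|\le\|\tilde f\|_2$. Each matching with $l$ edges has $l!$ orderings, which gives the formula. ■

**Lemma 4.** *Fix $\varepsilon>0$. Suppose that $|V|\le9^Nn$, that $\max_i\sum_j|\gamma_{ij}|\le1/16$, and that $\gamma_{ij}\ge-\lambda'$ with $0<\lambda'\max(n,K)\le n^{-\varepsilon}$. Then $\|\Lambda^\gamma\|_1-1$ is negligible, uniformly in $V$ and $\gamma$.*

**Proof:** Let $P_V=\sum_{\mathcal M}\prod_{\{i,j\}\in\mathcal M}\omega_{ij}$, and suppose that the negative parts satisfy $\sum_j\omega_{ij}^-\le1/4$ for every $i$. The recursion $P_V=P_{V\setminus i}+\sum_j\omega_{ij}P_{V\setminus\{i,j\}}$ shows by induction that
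$$P_V\ge\tfrac12P_{V\setminus i}>0.\tag{9}$$
By Lemma 3(a), $\|\Lambda^\gamma\|_1\le\|\Lambda^{4\gamma^+}\|_1\|\Lambda^{-4\gamma^-}\|_1$. Since $k\ge-1$, (9) shows that $\Lambda^{4\gamma^+}$ is positive, so its norm is $1$.

For the second factor, take $\omega_{ij}=-4\gamma_{ij}^-k(w_i,w_j)$. If $n_c$ is the number of sites with cell $c$, then
$$\sum_j|\omega_{ij}|\le1/8+8\lambda'Kn_{c_i}.$$
Let $H$ be the set of sites whose cell has more than $n_*=1/(64\lambda'K)$ sites. Inequality (9) applies to all subsets of $V\setminus H$. Expanding along the edges that meet $H$ gives
$$|P_V|\le P_{V\setminus H}\prod_{i\in H}\Big(1+2\sum_j|\omega_{ij}|\Big)\le P_{V\setminus H}\prod_{i\in H}100\lambda'Kn_{c_i}.$$
Put $b=\max_{V'\subset V}\|P_{V'}\|_1$. Sum over the nonempty sets $H$ and their assignments to cells, and use $l^l/l!\le e^l$. This yields
$$\int P_V^-\le b\Big[\Big(1+\sum_{l>n_*}(100e\lambda'|V|)^l\Big)^K-1\Big]=:b\,\epsilon_n.$$
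The number $\epsilon_n$ is negligible, because $n_*\ge n^\varepsilon/64$ and $\lambda'|V|\to0$. The same bound holds for every subset of $V$. Since $\int P_{V'}=1$, we obtain $b\le1+2b\epsilon_n$, which proves the lemma. ■

**Lemma 5.** *Let $1<t<t_*$, $0<\nu<\nu(t)$ and $\theta\in\{0,1\}$. Put $\eta=10^{-N-1}n^{-2}$ and $\lambda=2\eta n^\nu$, and suppose that $\lambda K$ is at most a fixed negative power of $n$. There is a strictly stationary field of labels on $\mathbb Z^N$ such that:*

*(i) each label is uniform, and the joint density of any two labels is at most $2$;*

*(ii) (H1) holds with $M=1$;*

*(iii) conditionally on an event of probability at least $4/5$, the density of the labels on $\mathcal I_n$ is within $o(1)$ of $\Lambda^{-\lambda/4}$ in $L^1$.*

**Proof:** *Step 1: two scales.* We choose $\nu<b_1<b_2<1$ such that
$$tb_1<1-\nu/2,\qquad tb_2<1-\nu+b_1/2,\qquad t+2\nu<3/2+b_1+b_2/2.\tag{10}$$
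To do so, let $b_1^0$ and $b_2^0$ give equality in the first two conditions. The inequality $\nu<2/(2t+1)$ gives $\nu<b_1^0<\min(1,b_2^0)$. At $(b_1^0,b_2^0)$, the third condition is equivalent to
$$\nu(4t+1)^2<2(2t+1)(1+4t-2t^2),$$
which holds. If $b_2^0\ge1$, the third condition also holds at $(b_1^0,1)$, since then $t+2\nu\le1+\nu+b_1^0/2$. A small decrease of $(b_1^0,\min(1,b_2^0))$ therefore gives (10).

For $s=1,2$, let $Q_s=\{0,\dots,L_s-1\}^N$ have cardinality $R_s\asymp n^{b_s}$.

*Step 2: random weights.* For $x,y\in\mathbb Z^N$ with $|x-y|\le2L$, let $\xi_{xy}$ be independent Bernoulli variables of mean $\eta$. We call $x+Q_1$ and $y+Q_2$ the small and large cubes of the pair $(x,y)$, and call the pair active if $\xi_{xy}=1$. Set
$$\gamma=\varpi\sum_{x,y}(\xi_{xy}-\eta)J^{xy},\qquad\varpi=\frac{n^\nu}{R_1R_2},\qquad J^{xy}=\mathbf 1_{x+Q_1}\mathbf 1_{y+Q_2}^T+\mathbf 1_{y+Q_2}\mathbf 1_{x+Q_1}^T.$$
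Then $\mathbb E\gamma_{ij}=0$, $\gamma_{ij}\ge-\lambda$ and $\mathbb E|\gamma_{ij}|\le2\lambda$. Also $\gamma_{ij}=0$ when $|i-j|>3L$.

At most $10^Nn^2$ pairs have a small cube meeting $\mathcal I_n$. With probability at least $9/10$ none of them is active, and then $\gamma_{ij}=-\lambda$ throughout $\mathcal I_n$.

*Step 3: the field.* The function $\Lambda^\gamma$ can be slightly negative, so we realize it on random finite patches. Independently of the $\xi_{xy}$, make each site a centre independently with probability $(\log n)^2/n$. The *patch* of a centre $x$ is $x+[-4L,4L]^N$. Let $n_{ij}$ be the number of patches containing both $i$ and $j$.

Fix $0<\varepsilon<b_1-\nu$ and put $q=\lceil(\log n)^3\rceil$. Call a site $i$ *regular* if

- there is a centre within distance $L$ of $i$,
- at most $q$ patches contain $i$, and
- $\sum_j|\gamma_{ij}|\le n^{-\varepsilon}$.

The number of active pairs with a cube containing $i$ is binomial with bounded mean. If it is at most $\log n$, then $\sum_j|\gamma_{ij}|\le Cn\lambda+2\varpi R_2\log n\le n^{-\varepsilon}$. Binomial tail bounds therefore show that a site is irregular with negligible probability.

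Call a patch *sound* if all its sites are regular. For a patch $\Pi$, let $\Lambda_\Pi$ be the matching polynomial on $\Pi$ with weights $q^2\gamma_{ij}/n_{ij}$. If $\Pi$ is sound, Lemma 4 shows that the density $\bar\Lambda_\Pi=|\Lambda_\Pi|/\|\Lambda_\Pi\|_1$ is at negligible $L^1$ distance from $\Lambda_\Pi$.

Draw independent samples from $\bar\Lambda_\Pi$ for all sound patches. Each site takes its label from each sound patch containing it with probability $1/(2q)$, and takes a fresh uniform label otherwise.

This field is strictly stationary. Each label is a function of independent variables attached to sites within distance $CL$, so the range of dependence is at most $CL$. Each label is uniform, because $\bar\Lambda_\Pi$ is invariant under permutations of the cells and under a global change of sign. By Lemma 3(a), given the centres and the $\xi_{xy}$, the density on a finite set is the marginal of
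$$T_{1/2}\Big(\mathop{\star}_{\Pi\text{ sound}}T_{1/q}\bar\Lambda_\Pi\Big),\tag{11}$$
where only the patches meeting that set matter.

*Step 4: local form of the density.* Let $E$ and $E'$ be disjoint finite sets with $|E|\le Cn^t$. Call a patch *near* if its centre is within $8L$ of $E$, and *far* otherwise. Let $\Omega$ be the event that all sites within $12L$ of $E$ are regular. Its complement has negligible probability.

On $\Omega$ all near patches are sound, and there are polynomially many of them. By Lemma 3(a), replacing $\bar\Lambda_\Pi$ by $\Lambda_\Pi$ for these patches changes (11) negligibly in $L^1$. For any pair $\{i,j\}$ meeting $E$, the resulting weights $\gamma_{ij}/n_{ij}$ add up to $\gamma_{ij}$. Far patches miss $E$. Hence, on $\Omega$ and up to a negligible error, the conditional density on $E\cup E'$ is
$$T_{1/2}(F\star G\star\Lambda^\Gamma),\qquad F=\Lambda^\gamma|_E,\quad\Gamma=(\gamma_{ij})_{i\in E,\,j\in E'},\tag{12}$$
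where
$$G=\Big(\mathop{\star}_{\Pi\text{ near}}T_{1/q}\Lambda_\Pi\ \star\mathop{\star}_{\Pi\text{ far, sound}}T_{1/q}\bar\Lamb\!da_\Pi\Big)\Big|_{E'}.$$
Here the far factors are the normalized densities $\bar\Lambda_\Pi$ of Step 3.

On $\Omega$, Lemma 3(a) gives $\|F\|_1,\|G\|_1\le2$, and the row and column sums give $\|\Gamma\|_{op}\le n^{-\varepsilon}$. Define $F$ and $G$ by the same formulas off $\Omega$, replacing either one by $1$ whenever its own norm exceeds $2$. They depend on the following variables:

- $F$ depends only on the $\xi_{xy}$ whose two cubes both meet $E$.
- $G$ depends only on the centres and on the $\xi_{xy}$ whose two cubes both meet $E'$ or both miss $E$.
- $\Gamma$ depends only on the $\xi_{xy}$ with one cube meeting $E$ and the other meeting $E'$.

Taking $E=\mathcal I_n$ and $E'=\emptyset$ in (12), together with Step 2, proves (iii). Taking $E=\{i,j\}$ and using $\mathbb E\gamma_{ij}=0$ shows that the joint density of two labels is negligibly far from $1$ in $L^1$. Since $K\le n^2$, this completes (i).

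*Step 5: mixing.* Let $1\le|E|\le|E'|$ and $r=\operatorname{dist}(E,E')$. We may assume $r\le CL$ and $|E|\le r^{Nt}$, since (ii) is otherwise trivial. Let $f$ and $g$ be indicators of events on $E$ and $E'$.

Fix an integer $l_0$ with $\varepsilon l_0>t+1$. Apply Lemma 3(b) to (12) for the pairs $(f,g)$, $(f,1)$ and $(1,g)$. This gives
$$\operatorname{Cov}(f,g)=\operatorname{Cov}(f_0,g_0)+\sum_{l=1}^{l_0}\mathbb E\langle f_l,(\Gamma^{\otimes l}\otimes k^{\otimes l})g_l\rangle+O(n^{-t-1}).\tag{13}$$
Indeed, on $\Omega$ the terms with $l>l_0$ sum to $O(n^{-t-1})$. Off $\Omega$, the retained terms are bounded by a power of $n$.

The sum in (13) is at most $C\,\mathbb E\|\Gamma\|_{op}$ in absolute value, up to a negligible error. Since $\sum_x|E\cap(x+Q_s)|=|E|R_s$, the triangle inequality and (10) give
$$\mathbb E\|\Gamma\|_{op}\le C\varpi\eta n|E|\big(R_1\sqrt{R_2}+R_2\sqrt{R_1}\big)\le C|E|n^{\nu-1}R_1^{-1/2}=o(|E|R_2^{-t}).\tag{14}$$
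We distinguish three ranges of $r$.

**Case $r<L_1$.** Here $|E|\le R_1^t\le n$. On $\Omega$, switch on the weights of $T_{1/2}F=\Lambda^{\gamma/4}|_E$ one at a time. Each step adds $\gamma_{ij}k(w_i,w_j)/4$ times a matching polynomial on $E\setminus\{i,j\}$, whose norm is at most $2$ by Lemma 4. Thus
$$\Big|f_0-\int f\Big|\le\sum_{\{i,j\}\subset E}|\gamma_{ij}|.$$
Up to a negligible error, it follows from (10) that
$$|\operatorname{Cov}(f_0,g_0)|\le C\min(1,|E|^2\lambda)\le C|E|\sqrt\lambda=o(|E|R_1^{-t}).$$
Together with (14), this proves (ii) in this range.

**Case $L_1\le r<L_2$.** No small cube meets both $E$ and $E'$, so $F$ and $G$ are independent. Then $\operatorname{Cov}(f_0,g_0)=0$, and (14) suffices.

**Case $r\ge L_2$.** No cube meets both sets, so $F$, $G$ and $\Gamma$ are independent. As $\mathbb E\Gamma=0$, (13) gives
$$|\operatorname{Cov}(f,g)|\le4\sum_{l=2}^{l_0}\|\mathbb E\Gamma^{\otimes l}\|_{op}+O(n^{-t-1}).$$
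By the moment–cumulant formula, $\mathbb E\Gamma^{\otimes l}$ is a sum of boundedly many tensor products, with permuted factors, of the matrices
$$\mathsf C_s=\operatorname{cum}_s(\xi)\,\varpi^s\sum_{x,y}\big(J^{xy}_{E\times E'}\big)^{\otimes s},\qquad2\le s\le l_0.$$
The Bernoulli cumulants satisfy $|\operatorname{cum}_s(\xi)|\le C\eta$.

Consider first the pairs whose small cube meets $E$. Their contribution to any entry of $\mathsf C_s$ is at most $C\eta\varpi^sR_1R_2$ in absolute value. It vanishes unless the $s$ row sites share a small cube and the $s$ column sites share a large cube within distance $3L$. There are at most $C|E|^2R_1^{s-2}\,nR_2^{s-1}$ such entries. Since $\varpi\sqrt{R_1R_2}\le1$, this contribution has Hilbert–Schmidt norm at most
$$C\eta\varpi^2R_1R_2|E|\sqrt{nR_2}\le C|E|\,n^{2\nu-3/2}R_1^{-1}R_2^{-1/2}=o(|E|n^{-t}),$$
by (10). The remaining pairs give the same expression with $R_1$ and $R_2$ exchanged, which is smaller. Since $|E|\le Cn^t$, the tensor products are also $o(|E|n^{-t})$. This proves (ii). ■

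**Proof of Theorem 1.** We take $p=1$. For larger $p$, append independent random signs to $X$, with zero coefficients.

*Step 1: two hypotheses on the labels.* Let $K$ be the largest power of two not exceeding $\lambda^{-d/(2\kappa+d)}$, and let $a=\sqrt{\lambda K}/4$. Then
$$a\le K^{-\kappa/d},\qquad a^2\asymp n^{-2\kappa(2-\nu)/(2\kappa+d)}.\tag{15}$$
For $\theta\in\{0,1\}$ and $\zeta\in\{-1,1\}^K$, start from the field of Lemma 5. Independently at each site, with probability $1/2$, replace the label by a draw from the density $1+2\theta a\zeta_cv$. The cell remains uniform. Given the cell $c$, the sign now has mean $u=\theta a\zeta_c$.

*Step 2: from labels to observations.* Let $(e_l)$ be orthonormal in $\mathcal F$, and put
$$Z=\sum_{l\ge1}2^{-l/d}\sigma_le_l.$$
The first $\log_2K$ signs $\sigma_l$ encode the cell, and the others are independent and fair.

Two sign sequences that first differ at index $l$ give curves at a distance between $2\cdot2^{-l/d}$ and $C2^{-l/d}$. This gives the small-ball bounds in (H2), and shows that distinct cells are at distance at least $K^{-1/d}$. By Lemma 5(i), the law of $(Z_i,Z_j)$ is at most twice the product law, which gives the rest of (H2).

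Let $X$ be an independent fair sign. Given $X$ and the label, set $\delta=1$ with probability $\frac12(1+Xv/2)$. If $\delta=1$, put $Y=v$. If $\delta=0$, draw $Y$ afresh from the law of $v$ given $(X,Z,\delta=1)$. The response is then missing at random, and
$$\mathbb E(Y\mid X,Z)=\frac{u+X/2}{1+uX/2}=\frac{2(1-u^2)}{4-u^2}\,X+\frac{3u}{4-u^2},\qquad m_X(Z)=\frac u2.$$
Since $u^2=\theta a^2$ is constant, model (1) holds. The slopes for $\theta=0$ and $\theta=1$ do not depend on $\zeta$, and differ by at least $3a^2/8$.

Hypothesis (H3) follows from (15), and (H4) is immediate. All these operations use independent randomization at each site, so they preserve stationarity and (H1). The rule that produces the *observed* variables from the labels does not depend on $(\theta,\zeta)$. It therefore suffices to compare the laws of the labels.

*Step 3: comparison.* Give $\zeta$ the uniform prior, and indicate $\theta$ by a subscript on $\Lambda$. By Lemmas 3(a) and 5(iii), conditionally on events of probability at least $4/5$, the two densities on $\mathcal I_n$ are within $o(1)$ of
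$$F^0=\Lambda_0^{-\lambda/16},\qquad F^1=\Lambda_1^{-\lambda/16}\star\mathbb E_\zeta\prod_i(1+a\zeta_{c_i}v_i).$$
The two kernels $k$ differ by $K\mathbf 1\{c=c'\}vv'$, and $\lambda K/16=a^2$. Hence $F^1=F^0\star\Theta$, where
$$\Theta=\sum_{S\subset\mathcal I_n}a^{|S|}\prod_{i\in S}v_i\prod_{c=1}^K\chi_{|\{i\in S:\,c_i=c\}|},\qquad\chi_l=\sum_{j}\binom l{2j}(-1)^j(2j-1)!!\,\mathbb E\zeta_1^{\,l-2j}.$$
If $\mathsf g$ is an independent standard Gaussian variable, then $\chi_l=\mathbb E(\zeta_1+\sqrt{-1}\,\mathsf g)^l$. It follows that
$$\chi_0=1,\qquad\chi_1=\chi_2=\chi_3=0,\qquad\chi_l^2\le\mathbb E(1+\mathsf g^2)^l\le4^l\,l!.$$
Orthogonality, and counting the assignments of sites to cells, give
$$\|T_2\Theta\|_2^2\le\Big(\sum_{l\ge0}\frac{(4a^2n/K)^l}{l!}\chi_l^2\Big)^K\le\Big(1+\sum_{l\ge4}(n\lambda)^l\Big)^K.\tag{16}$$
The right side tends to $1$, because $K(n\lambda)^4\le n^4\lambda^3\le Cn^{3\nu-2}$ and $\nu<2/3$. By Lemmas 3(a) and 4,
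$$\|F^1-F^0\|_1\le\|\Lambda_0^{-\lambda/4}\|_1\,\|T_2\Theta-1\|_2\to0.$$
The total variation distance between the two laws of the data is thus at most $1/5+o(1)$. Le Cam's inequality gives $\mathcal R_n\ge ca^2$, and (15) finishes the proof. ■

**Proof of Theorem 2.** *Lower bound.* This is the usual mixture argument [8]. Apply Step 2 above to independent labels with density $1+\theta a\zeta_cv$. Take for $K$ the smallest power of two that is at least $n^{2d/(4\kappa+d)}$, and let $a=K^{-\kappa/d}$. Counting as in (16),
$$\Big\|\mathbb E_\zeta\prod_i(1+a\zeta_{c_i}v_i)\Big\|_2^2\le\cosh(na^2/K)^K\le e^{n^2a^4/(2K)}\le e^{1/2}.$$
The total variation distance is less than $1/2$, so the risk is at least $cn^{-4\kappa/(4\kappa+d)}$. For the term $n^{-1/2}$, take complete independent data with $X,Y\in\{-1,1\}$ and $m=0$, and compare $\beta=0$ with $\beta=n^{-1/2}/2$.

*Upper bound.* Here put $\mu=n^2h^d=h^{-4\kappa}\ge1$. Summing over dyadic shells in (H2) gives
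$$\sup_z\mathbb E\big[\mathcal K(z,Z)\|z-Z\|^s\big]\le Ch^{d+s}\quad(s=0,2\kappa),\qquad\mathbb E\,\mathcal K(Z_i,Z_j)\le Ch^d\quad(i\ne j).\tag{17}$$
The Gaussian kernel is positive definite on $\mathcal F$. Thus $\mathcal K(z,z')=\langle\Phi(z),\Phi(z')\rangle$ for unit vectors $\Phi(z)$ in a separable Hilbert space. By Schur's test and (17), $\mathbb E\langle\Phi(Z),e\rangle^2\le Ch^d\|e\|^2$.

Each entry of $\hat\Sigma$ and of $\hat c-\hat\Sigma\beta$ is a sum of four terms
$$\sum_{i\in A,\,j\in B}\langle f(O_i)\Phi(Z_i),\,g(O_j)\Phi(Z_j)\rangle$$
with bounded $f$ and $g$. Centre both vectors. This produces a constant term, two linear terms and a doubly centred term.

Each linear term is $O(n)$ times a sum of centred variables bounded by $Ch^d$. Its $L^2$ norm is at most $C\mu n^{-1/2}$, by Lemma 1.

The centred vectors satisfy $|\langle s_i,s_j\rangle|\le C(\mathcal K(Z_i,Z_j)+h^d)$. After division by a constant, they meet the hypotheses of Lemma 2 with $\phi=h^d$. Let $\bar\Sigma$ and $\bar c$ collect the constant terms of $\hat\Sigma$ and $\hat c-\hat\Sigma\beta$. For $t>t_*$ we obtain
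$$\mathbb E\|\hat\Sigma-\bar\Sigma\|+\mathbb E|\hat c-\hat\Sigma\beta-\bar c|\le C\mu(n^{-1/2}+\mu^{-1/2})=C\mu\varrho_n.\tag{18}$$
For $t=t_*$ there is an extra factor $\log n$.

The constant terms are expectations over two independent copies $O$ and $O'$. By (H2) and (H4), $\bar\Sigma\succeq c\mu I$. By (1), (H3) and (17),
$$|\bar c|=|A||B|\,\Big|\mathbb E\big[\delta\delta'\mathcal K(Z,Z')\{m_X(Z)-m_X(Z')\}\{m(Z)-m(Z')\}\big]\Big|\le C\mu h^{2\kappa}.$$
If $\|\hat\Sigma-\bar\Sigma\|\le c\mu/2$, then $|\hat\beta_n-\beta|\le C|\hat c-\hat\Sigma\beta|/\mu$. Otherwise the error is at most $2M$. The result follows from (18) and Markov's inequality. ■

**Proof of Corollary 1.** The exponent $2\kappa(2-\nu)/(2\kappa+d)$ is less than $1/2$ exactly when $d/\kappa>6-4\nu$. It is less than $4\kappa/(4\kappa+d)$ exactly when $d/\kappa>4/\nu-4$. Taking $\nu$ close to $\nu(t)$ in Theorem 1 gives (2), and Theorem 2 covers $t\ge t_*$.

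For $t<3/2$, the inequality $\nu(t)>1/2$ is equivalent to $16t^3-8t^2-16t-3<0$. This cubic increases on $[1,\infty)$ and is negative at $1.34$. ■

## 6. Conclusion

Under (H1)–(H4) with $t>t_*$, the root-$n$ rate of [1] extends to $d\le4\kappa$ and no further, and the minimax rate beyond that range is $n^{-4\kappa/(4\kappa+d)}$. The threshold $t_*$ cannot be lowered for all $(\kappa,d)$ at once. It arises from three constraints on two spatial scales, which appear as (10) in the lower bound and, reversed, as (7) in the upper bound.

We have not determined the exact minimax exponent for $1<t<t_*$, nor the largest $t$ at which the root-$n$ range shrinks. Unbounded responses and exponentially small ball probabilities are also outside our results.
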